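\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]

\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:}\ }{\ $\Box$\par\medskip}

\newcommand{\EE}{$\mathcal{E}$}
\newcommand{\True}{\mathit{True}}
\newcommand{\False}{\mathit{False}}
\newcommand{\EQ}{\mathit{EQ}_L}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Kraft Inequality for Unification and the Quantifier Depth of Systems of Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that terms $s_1,\ldots,s_N$, with $m_1,\ldots,m_N$ distinct variables,
have a common instance, and that their most general common instance changes
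whenever one of them is left out. We prove that $\sum_j 2^{-m_j}\le 1$, whatever
the size of the terms. Given a constant and a binary function symbol, every
sequence satisfying this inequality occurs. It follows that a finite set of terms
with at most $m$ variables each has a common instance as soon as every subset of
at most $2^m+1$ terms has one.

We apply this to existentially quantified systems of equations modulo the free
equality axioms. If a consistent system has one free variable and its solved form
has $n$ quantifiers, then every equivalent first order formula has quantifier
depth at least $\log^* n-2$. Given a constant and a binary function symbol, depth
$\log^* n+O(1)$ suffices for some such systems, while others need depth $n$.
\end{abstract}

\section{Introduction}

In this paper we study how large a conjunction of \EE-formulas can be if none of
its members is redundant. An \EE-formula is built from equations and
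propositional constants by $\wedge$ and $\exists$. Komara \cite{Komara} extended
to these formulas the theory of unification of Lassez, Maher and Marriott
\cite{LMM}. He showed that they have essentially unique solved forms, and that a
consistent one has only finitely many generalizations up to equivalence. Our aim
is to find out how far this finiteness can be made independent of the size of the
terms.

Without quantifiers the answer is in \cite{LMM}. A proper consistent strengthening
of a system eliminates more variables, so a consistent irredundant system in $k$
variables has at most $k$ equations. With quantifiers this argument fails
\cite[Example~4.1]{Komara}. Already one free and one bound variable allow the
infinite descending chain
\[
 (\exists z)\,x=f(a,z),\qquad (\exists z)\,x=f(a,f(a,z)),\qquad\ldots
\]
The finiteness result \cite[Proposition~4.9]{Komara} does bound the number of
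members of a consistent irredundant conjunction, but only in terms of the size of
its solved form. We know of no earlier bound in terms of the numbers of variables
alone. We give such a bound, and it is exact.

Section~\ref{sc:basic} fixes notation. Section~\ref{sc:modules} represents terms
by vector spaces and proves an inequality for intersections of these spaces.

Section~\ref{sc:terms} contains the main result (see Theorem~\ref{cl:kraft}). The
numbers of variables in a consistent irredundant family of terms satisfy the
inequality which Kraft \cite{Kraft} found for the lengths of words in a prefix
code. Given a constant and a binary function symbol, there is no other restriction
on them. We deduce sharp bounds for most general common instances (see
Corollary~\ref{cl:meet}) and a theorem of Helly type (see Theorem~\ref{cl:helly}).

In Section~\ref{sc:depth} we ask how much the solved form can be improved by
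nesting quantifiers and by using negation. For one free variable, $n$ quantifiers
cannot be replaced by depth below $\log^* n-2$. Given a constant and a binary
function symbol, this bound is attained up to an additive constant, and there are
also solved forms which allow no saving at all (see Theorem~\ref{cl:depth}).

The closest earlier arguments concern cuts in graphs. They are Marx's important
separators \cite{Marx}, his anti-isolation lemma (see \cite{PW}), and the iterated
farthest minimum cuts of Baswana, Choudhary and Roditty \cite{BCR}. The chain in
the proof of Proposition~\ref{cl:linear} is modelled on the last of these. We use
subspaces instead of cuts in order to record which positions a repeated variable
ties together. Bounds of order $\log^* n$ on quantifier depth are known for graphs
\cite{PSV}. The lower bounds there use the finiteness of the number of inequivalent
formulas of a given depth. With function symbols this number is infinite already
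at depth $0$.

\section{Notation and definitions}\label{sc:basic}

Our notation is mostly that of \cite{Komara}.

\paragraph{Syntax}
We fix a first order language $L$ containing a constant $a$. The letter $f$ is
reserved for a binary function symbol, and we say explicitly when $L$ has to
contain one. Syntactic identity is written $\equiv$. An \emph{equational formula}
is a first order formula whose only predicate is equality. Its \emph{length} is
its number of symbols. Its \emph{depth} is the largest number of nested
quantifiers, each binding one variable. Thus equations have depth $0$, however
large their terms are. We put $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$, and
$\log^* n$ is the least $i$ with $\tow(i)\ge n$.

\paragraph{Terms}
We denote by $\nu(s)$ the number of distinct variables of a term $s$. Positions in
$s$ are words of positive integers, and $s|_p$ is the subterm at position $p$. We
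write $s\preceq t$ if $s$ is an instance of $t$.

A finite family $s_1,\ldots,s_N$ of terms is \emph{consistent} if some term is an
instance of every $s_j$. The substitution may depend on $j$, so this means that
the terms are unifiable after they have been renamed apart. A consistent family
has a most general common instance, unique up to renaming
\cite{Plotkin,Reynolds}, which we call its \emph{meet}. The meet of the empty
family is a variable. A consistent family is \emph{irredundant} if no proper
subfamily has the same meet. Equivalently, for each $j$ some common instance of
the $s_i$ with $i\ne j$ is not an instance of $s_j$.

We need two standard properties of unifiers.

\begin{lemma}\label{cl:mgu}
Let $S$ be a unifiable finite system of equations and $\mu$ the most general
unifier given by a solved form of $S$. Call the terms $v\mu$, for $v$ a variable
of $S$, the values of $\mu$.
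\begin{enumerate}
\item Every variable $z$ occurring in a value occurs in $S$, and $z\mu\equiv z$.
\item Every nonvariable subterm $u$ of a value is $s\mu$ for some nonvariable term
$s$ occurring in $S$.
\end{enumerate}
\end{lemma}

\begin{pf}
Part 1 is immediate from the shape of a solved form. Suppose that part 2 fails for
$u$. Let $t'$ denote the result of replacing all occurrences of $u$ in $t$ by one
new variable, and put $v\mu'\equiv(v\mu)'$. By induction $s\mu'\equiv(s\mu)'$ for
all terms $s$ occurring in $S$. So $\mu'$ unifies $S$. But $\mu'$ is not an
instance of $\mu$, since it has a variable where $\mu$ has a function symbol.
\end{pf}

\paragraph{Semantics}
Let $\EQ$ be the free equality axioms. They say that function symbols are
injective, that distinct symbols have disjoint ranges, and that $x\ne t$ whenever
$x$ is a proper subterm of $t$. We write $F\preceq F'$ if
$\EQ\models F\rightarrow F'$. Formulas are \emph{equivalent}, written
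$F\approx F'$, if this holds in both directions.

Let $H$ be the algebra of ground terms over $L$ extended by denumerably many
\emph{new constants}. We write $\preceq_H$ and $\approx_H$ for implication and
equivalence in $H$. Since $H$ is a model of $\EQ$, the relation $F\approx F'$
implies $F\approx_H F'$.

\paragraph{Solved forms}
An \EE-formula is in \emph{solved form} if it is $\True$, $\False$ or
\[
 (\exists z_1)\ldots(\exists z_n)(x_1=s_1\wedge\ldots\wedge x_l=s_l),
\]
where the $x_i$ and $z_j$ are distinct variables, no $x_i$ occurs on a right hand
side, every $z_j$ occurs on some right hand side, and no $s_i$ is one of the $z_j$.

\begin{theorem}[{\cite[Theorems 5.1 and 5.2]{Komara}}]\label{cl:komara}
The Solved Form Algorithm turns every \EE-formula into an equivalent one in solved
form. Equivalent solved forms have the same number of quantifiers. On \EE-formulas
the relations $\preceq$ and $\preceq_H$ coincide.
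\end{theorem}

Let $b(E)$ be the number of quantifiers in a solved form of $E$. No step of the
algorithm adds a quantifier or a free variable. So $b(E)$ is the least number of
quantifiers in an \EE-formula equivalent to $E$.

\paragraph{General solutions}
Let $E$ be \emph{consistent}, that is, not equivalent to $\False$. Let
$\overline{x}$ be a list of $k\ge1$ variables including its free variables. Take a
solved form of $E$ whose bound variables are not in $\overline{x}$. Replacing each
left hand side $x_i$ in $\overline{x}$ by $s_i$ gives a tuple $\overline{t}$, the
\emph{general solution} of $E$ over $\overline{x}$. The solutions of $E$ in $H$
are exactly the ground instances of $\overline{t}$. We regard a tuple as one term
with an auxiliary principal symbol. Then
\begin{equation}\label{eq:dim}
 b(E)\le\nu(\overline{t})\le b(E)+k.
\end{equation}
Replacing the variables of $\overline{t}$ by distinct new constants gives a
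\emph{generic solution} of $E$. It satisfies an \EE-formula $E'$ over $L$ in the
variables $\overline{x}$ iff $E\preceq E'$. Hence implication corresponds to
instantiation of general solutions, and conjunction corresponds to their meet.

\section{The lattice of modules}\label{sc:modules}

Throughout this section $T$ is a ground term built from constants and one binary
symbol. We embed the generalizations of $T$, as an ordered set, in a lattice of
vector spaces. On this lattice the number of variables is replaced by a modular
rank function.

Let $W$ be the rational vector space with one basis vector $e_p$ for each position
$p$ of $T$. For a subterm $u$ of $T$ let $W_u$ be spanned by the $e_p$ with
$T|_p\equiv u$. Then $W$ is the direct sum of the $W_u$. A vector lying in one of
them is \emph{homogeneous}. For a word $r$ over $\{1,2\}$ define a linear map
$y\mapsto y\cdot r$ by
\[
 e_p\cdot r=\begin{cases} e_{pr}&\text{if $pr$ is a position of $T$,}\\
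 0&\text{otherwise.}\end{cases}
\]
These maps preserve homogeneity, and they vanish for all sufficiently long $r$.

A \emph{module} is a subspace of $W$ which is spanned by homogeneous vectors and
closed under these maps. The first condition says that the subspace is closed
under the projections onto the $W_u$. So sums and intersections of modules are
modules. For a module $X$ put
\[
 X^+=X\cdot1+X\cdot2,\qquad \rho(X)=\dim X-\dim X^+.
\]
Then $X^+$ is a submodule of $X$. We call $\rho(X)$ the \emph{rank} of $X$. Note
that $\rho(W)=1$.

Part 1 of the next lemma is an analogue of the rank formula for right ideals of a
free algebra (see \cite{Cohn}). Part 3 is a case of Nakayama's lemma.

\begin{lemma}\label{cl:rank}
Let $X$ and $Y$ be modules.
\begin{enumerate}
\item $\rho(X+Y)+\rho(X\cap Y)=\rho(X)+\rho(Y)$.
\item If $Y\subseteq X$, then $|\rho(X)-\rho(Y)|\le\dim(X/Y)$.
\item If $Y\subsetneq X$, then $Y+X^+\subsetneq X$. In particular $\rho(X)\ge1$
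for $X\ne0$.
\end{enumerate}
\end{lemma}

\begin{pf}
By homogeneity $X=X_{\rm leaf}\oplus X_{\rm in}$, where the summands consist of
the vectors of $X$ supported on the leaves and on the inner positions of $T$. The
maps $y\mapsto y\cdot1$ and $y\mapsto y\cdot2$ vanish on $X_{\rm leaf}$, are
injective on $X_{\rm in}$, and have images with disjoint supports. Hence
$\dim X^+=2\dim X_{\rm in}$ and
\[
 \rho(X)=\dim X_{\rm leaf}-\dim X_{\rm in}.
\]
The decomposition respects sums and intersections, so parts 1 and 2 follow.

If $X=Y+X^+$, then $X^+=Y^++X^{++}$, and so $X=Y+X^{++}$. Repeating this until the
second summand is $0$ gives $X=Y$. This proves part 3.
\end{pf}

Let $s$ be a term with $T\preceq s$. For a variable $v$ of $s$ let $P_{s,v}$ be the
sum of the $e_p$ over all positions $p$ of $v$ in $s$. This vector is homogeneous.
Let $X(s)$ be the module spanned by all vectors $P_{s,v}\cdot r$.

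\begin{lemma}\label{cl:embed}
Let $T\preceq s$ and $T\preceq t$. Then $\rho(X(s))\le\nu(s)$, and
$X(t)\subseteq X(s)$ iff $t\preceq s$.
\end{lemma}

\begin{pf}
The vectors $P_{s,v}$ span $X(s)$ modulo $X(s)^+$, which bounds the rank.

If $t\equiv s\theta$, then $P_{t,z}$ is the sum of the $P_{s,v}\cdot r$ over all
variables $v$ of $s$ and all positions $r$ of $z$ in $v\theta$. So
$X(t)\subseteq X(s)$.

For the converse, note that no variable position of $s$ is a proper prefix of a
position of $s$. Therefore the vectors $P_{s,v}\cdot r$, and hence all vectors of
$X(s)$, have two properties.
\begin{enumerate}
\item[(a)] The coordinate at each nonvariable position of $s$ is $0$.
\item[(b)] If $p$ and $p'$ are positions of the same variable in $s$, then the
coordinates at $pr'$ and $p'r'$ are equal for every position $r'$ of $T|_p$.
\end{enumerate}
Suppose that all $P_{t,z}$ lie in $X(s)$. By (a), no variable of $t$ stands at a
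nonvariable position of $s$. Both terms agree with $T$ at their nonvariable
positions. So every position of $s$ is a position of $t$, and $t$ has the same
function symbol as $s$ wherever $s$ has one. Let $p,p'$ be positions of a variable
$v$ in $s$. By (b), the terms $t|_p$ and $t|_{p'}$ have the same variables at the
same positions. Both generalize $T|_p\equiv T|_{p'}$, so they are identical. Thus
$v\theta\equiv t|_p$ defines a substitution with $t\equiv s\theta$.
\end{pf}

We come to the central inequality. An empty intersection of modules is read as $W$.

\begin{proposition}\label{cl:linear}
Let $X_1,\ldots,X_N$ be modules such that $\bigcap_{l\ne j}X_l\not\subseteq X_j$
for every $j$. Then $\sum_j2^{-\rho(X_j)}\le1$.
\end{proposition}

\begin{pf}
Let $N\ge1$ and put $m_j=\rho(X_j)$. Choose a homogeneous vector $y_j$ which lies
in every $X_l$ with $l\ne j$ but not in $X_j$. Replace it by $y_j\cdot r$, where
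$r$ is a longest word with $y_j\cdot r\notin X_j$. Then in addition $y_j\cdot1$ and
$y_j\cdot2$ lie in $X_j$. So $K_j=X_j+\spn(y_j)$ is a module, and by
Lemma~\ref{cl:rank}(2)
\begin{equation}\label{eq:K}
 \rho(K_j)\le m_j+1,\qquad K_j^+\subseteq X_j .
\end{equation}

Call a module \emph{full} if it contains $y_1,\ldots,y_N$. Every $K_j$ is full.
Call a full module \emph{tight} if each of its full proper submodules has strictly
greater rank. Every full module $D$ contains a tight module of rank at most
$\rho(D)$: among the full submodules of $D$ of least rank, take one of least
dimension.

Let $C_0$ be a tight module with $\rho(C_0)\le\rho(W)=1$. Given $C_i$, put
\[
 D_i=C_i^++\spn(y_1,\ldots,y_N).
\]
This space is spanned by homogeneous vectors and lies between $C_i^+$ and $C_i$.
So it is a module, and it is full. Let $C_{i+1}\subseteq D_i$ be tight with
$\rho(C_{i+1})\le\rho(D_i)$. We obtain a chain $C_0\supseteq C_1\supseteq\ldots$
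and claim that
\begin{equation}\label{eq:inside}
 C_i\subseteq K_j\quad\text{whenever } i\ge m_j .
\end{equation}

Fix $j$ and put $\varepsilon_i=\rho(K_j\cap C_i)-\rho(C_i)$. Since $C_i$ is tight,
$\varepsilon_i\ge0$, with equality iff $C_i\subseteq K_j$. By
Lemma~\ref{cl:rank} and (\ref{eq:K}),
\[
 \varepsilon_0=\rho(K_j)-\rho(K_j+C_0)\le m_j .
\]
Suppose that $\varepsilon_i>0$. Then $K=K_j\cap C_i$ is a full proper submodule of
$C_i$, and Lemma~\ref{cl:rank}(3) gives
\[
 K+C_{i+1}\subseteq K+D_i=K+C_i^+\subsetneq C_i .
\]
By tightness $\rho(K+C_{i+1})>\rho(C_i)$. Since
$K\cap C_{i+1}=K_j\cap C_{i+1}$, Lemma~\ref{cl:rank}(1) yields
\[
 \varepsilon_{i+1}=\rho(K)-\rho(K+C_{i+1})<\rho(K)-\rho(C_i)=\varepsilon_i .
\]
So $\varepsilon_i=0$ for some $i\le m_j$, which proves (\ref{eq:inside}).

Let $n_i$ be the number of indices $j$ with $m_j=i$, and let
$N_i=n_0+\ldots+n_i$. The $N_i$ vectors $y_j$ with $m_j\le i$ are linearly
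independent modulo $C_i^+$. Indeed, let $\sum_lc_ly_l\in C_i^+$ and $m_j\le i$. By
(\ref{eq:inside}) and (\ref{eq:K}) we have $C_i^+\subseteq X_j$. All $y_l$ with
$l\ne j$ lie in $X_j$ too, so $c_jy_j\in X_j$ and $c_j=0$.

Put $d_i=\rho(C_i)-N_i$. We have just shown that $\dim(D_i/C_i^+)\ge N_i$, so
$0\le\dim(C_i/D_i)\le d_i$. By Lemma~\ref{cl:rank}(2),
$\rho(C_{i+1})\le\rho(D_i)\le\rho(C_i)+d_i$. Therefore
\[
 d_0+n_0\le1,\qquad d_{i+1}+n_{i+1}=\rho(C_{i+1})-N_i\le2d_i .
\]
By induction $2^{-i}d_i+\sum_{l\le i}2^{-l}n_l\le1$ for all $i$. Take
$i=\max_jm_j$ and use $d_i\ge0$.
\end{pf}

\section{Irredundant families of terms}\label{sc:terms}

We now return to terms. For a word $p$ over $\{1,2\}$ and a term $u$, let $B_p[u]$
be the term with $f$ at every proper prefix of $p$, with $u$ at $p$, and with
distinct new variables at the $|p|$ positions which branch off this path.

\begin{theorem}[Kraft Inequality for Terms]\label{cl:kraft}\leavevmode
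\begin{enumerate}
\item In any language, every consistent irredundant family $s_1,\ldots,s_N$
satisfies
\[
 \sum_{j=1}^N2^{-\nu(s_j)}\le1 .
\]
\item If $m_1,\ldots,m_N$ are nonnegative integers with $\sum_j2^{-m_j}\le1$, then
there is a consistent irredundant family over $a$ and $f$ with $\nu(s_j)=m_j$ for
all $j$.
\end{enumerate}
\end{theorem}

\begin{pf}
(1) We first code terms using a single binary symbol $[\cdot,\cdot]$. Variables
and constants are their own codes. For $n\ge1$ the code of $g(t_1,\ldots,t_n)$ is
\[
 [g,[\hat t_1,[\hat t_2,\ldots[\hat t_n,g]\ldots]]],
\]
where $\hat t_i$ is the code of $t_i$ and $g$ is treated as a constant. Coding is
injective, preserves $\nu$ and commutes with substitution. If
$\hat t\equiv\hat s\theta$, then induction on $s$ shows that $\theta$ sends each
variable of $s$ to a code. Hence $t\preceq s$ iff $\hat t\preceq\hat s$.

Let $T$ be the code of a ground common instance of the family. Let $t_j$ be the
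meet of the $s_l$ with $l\ne j$. Then $T$ is an instance of all $\hat s_j$ and
$\hat t_j$. By Lemma~\ref{cl:embed} and irredundancy, $X(\hat t_j)$ is contained in
$X(\hat s_l)$ for $l\ne j$, but not in $X(\hat s_j)$. So
Proposition~\ref{cl:linear} applies to the modules $X(\hat s_j)$, whose ranks are
at most $\nu(s_j)$.

(2) By Kraft's theorem \cite{Kraft} there are words $p_1,\ldots,p_N$ over
$\{1,2\}$ of lengths $m_1,\ldots,m_N$, none a prefix of another. Put
$s_j\equiv B_{p_j}[a]$. Consider the term whose inner positions are the proper
prefixes of these words, with $f$ at inner positions and $a$ at all leaves. It is
a common instance. Replacing its leaf $p_j$ by $f(a,a)$ gives an instance of every
member except $s_j$.
\end{pf}

\begin{example}
Equality can hold also with repeated variables. The family
\[
 f(x,x),\qquad f(f(x,y),f(y,x)),\qquad f(f(a,x),y)
\]
is irredundant, its meet is $f(f(a,a),f(a,a))$, and the sum is
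$\frac12+\frac14+\frac14$.
\end{example}

\begin{corollary}\label{cl:meet}
Let $m\ge1$, and let $t$ be the meet of a finite consistent family of terms with
at most $m$ variables each.
\begin{enumerate}
\item $t$ is the meet of at most $2^m$ members of the family.
\item $\nu(t)\le2^{m-1}$.
\end{enumerate}
If $L$ contains $f$, then both bounds are attained for every $m\ge1$.
\end{corollary}

\begin{pf}
A smallest subfamily with meet $t$ is irredundant. So part 1 and its sharpness
follow from Theorem~\ref{cl:kraft}.

For part 2 we may assume that the family $s_1,\ldots,s_N$ is nonempty and renamed
apart. Take $\mu$ as in Lemma~\ref{cl:mgu} for the equations $s_1=s_j$, where
$1\le j\le N$. We may assume that $t\equiv s_1\mu$. Let $z_1,\ldots,z_d$ be the
variables of $t$. Each $z_l$ occurs in some member of the family, and
$z_l\mu\equiv z_l$. Let $u_l$ be that member with $z_l$ replaced by $a$. Then
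$\nu(u_l)\le m-1$, and for every substitution $\tau$
\[
 t\tau\preceq u_l\quad\text{iff}\quad z_l\tau\equiv a .
\]
So $u_1,\ldots,u_d$ is consistent and irredundant. Theorem~\ref{cl:kraft} gives
$d\le2^{m-1}$.

The terms $B_p[z]$ with $|p|=m-1$ have $m$ variables each. Their meet is the
complete binary tree with $2^{m-1}$ distinct variables at its leaves.
\end{pf}

Applying Theorem~\ref{cl:kraft} to general solutions and using (\ref{eq:dim}), we
get the bound for \EE-formulas announced in the introduction.

\begin{corollary}
Let $E_1\wedge\ldots\wedge E_N$ be a consistent conjunction of \EE-formulas with
at most $k$ free variables in all, where $k\ge1$. If no conjunct follows from the
others, then $\sum_j2^{-b(E_j)}\le2^k$.
\end{corollary}

We turn to inconsistent families. A finite family is \emph{critical} if it is
inconsistent and all its proper subfamilies are consistent. Every finite
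inconsistent family contains a critical one.

\begin{theorem}\label{cl:helly}
A critical family of terms with at most $m$ variables each has at most $2^m+1$
members. If $L$ contains $f$, then for every $m\ge0$ there is such a family with
more than $2^{m-4}$ members.
\end{theorem}

\begin{pf}
Let $s_1,\ldots,s_N$ be critical. Then $s_1,\ldots,s_{N-1}$ is consistent. It is
irredundant, because a proper subfamily with the same meet would be inconsistent
with $s_N$. Hence $N-1\le2^m$.

For $m\le4$ the critical family $a$, $f(a,a)$ proves the second claim. Let
$m\ge5$. For a word $p$ over $\{1,2\}$ let $\lambda(p)$ be the length of its
longest suffix consisting of equal letters. Call $p$ \emph{light} if
$|p'|+\lambda(p')\le m-2$ for all prefixes $p'$ of $p$, including $p$ itself. The
light words are the inner positions of a finite binary tree. Let $p_1,\ldots,p_M$
be its leaves from left to right. Each extends a light word by one letter, so
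$|p_i|+\lambda(p_i)\le m$.

Take a uniformly random word of length $m-4$. Its prefix of length $l$ has
$\lambda\ge m-1-l$ with probability at most $2^{-(m-2-l)}$. The sum of these bounds
over $l\le m-4$ is less than $\frac12$. So more than $2^{m-5}$ words of length
$m-4$ are light. Each lies above at least two leaves, whence $M>2^{m-4}$.

Two consecutive leaves have the form $p_i=p\,1\,2^\alpha$ and
$p_{i+1}=p\,2\,1^\beta$. Both $|p|+1+2\alpha$ and $|p|+1+2\beta$ are at most $m$.
For $1\le i<M$ let $s_i$ have $f$ exactly at the proper prefixes of $p_i$ and
$p_{i+1}$, one variable at both $p_i$ and $p_{i+1}$, and distinct new variables at
its other leaves. Then $\nu(s_i)=|p|+1+\alpha+\beta\le m$. Add
$s_0\equiv B_{p_1}[a]$ and $s_M\equiv B_{p_M}[f(a,a)]$, which also have at most $m$
variables.

A common instance $t$ of $s_0,\ldots,s_M$ would satisfy
$a\equiv t|_{p_1}\equiv\ldots\equiv t|_{p_M}\equiv f(a,a)$. If $s_i$ is left out,
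we get a common instance by putting $a$ at $p_1,\ldots,p_i$ and $f(a,a)$ at the
other leaves of the tree. So the family is critical.
\end{pf}

\section{Quantifier depth of \EE-formulas}\label{sc:depth}

The solved form has the fewest quantifiers among equivalent \EE-formulas. Here we
determine how far it can be from having the least depth. Let $\delta(E)$ be the
least depth of an equational formula equivalent to the \EE-formula $E$. All
connectives and both quantifiers are allowed. Clearly $\delta(E)\le b(E)$.

\begin{theorem}\label{cl:depth}\leavevmode
\begin{enumerate}
\item If $E$ is a consistent \EE-formula with at most $k$ free variables, where
$k\ge1$, then $b(E)\le2^{k-1}\tow(\delta(E)+2)$. In particular
$\delta(E)\ge\log^*b(E)-2$ when $k=1$.
\item Let $L$ contain $f$. If an \EE-formula has length $\ell$ and its function
symbols have arity at most $r$, then it is equivalent to an \EE-formula of depth at
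most $\log^*\ell+c_r$. The constant $c_r$ depends only on $r$.
\item Let $L$ contain $f$. For every $n\ge1$ there is a consistent \EE-formula $E$
with one free variable such that $\delta(E)=b(E)=n$.
\end{enumerate}
\end{theorem}

We first treat \EE-formulas of bounded depth, then show that the other logical
symbols do not help, and finally give the two constructions.

\subsection{Formulas of Bounded Depth}

Put $w_0=0$ and $w_{q+1}=4^{w_q}$. Then $4w_q\le\tow(q+1)$. This is clear for
$q\le1$, and $4w_{q+1}=2^{2+2w_q}\le2^{4w_q}$ for $q\ge1$.

\begin{lemma}\label{cl:width}
Every \EE-formula of depth at most $q$ is equivalent to a conjunction of
\EE-formulas which have at most $w_q$ quantifiers each and no additional free
variables.
\end{lemma}

\begin{pf}
We use induction on $q$, the case $q=0$ being trivial. For the step it suffices to
treat $E\equiv(\exists z)(E_1\wedge\ldots\wedge E_N)$, where every $E_j$ has at
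most $w=w_q$ quantifiers. We claim that
\begin{equation}\label{eq:helly}
 E\approx\bigwedge_{I}(\exists z)\bigwedge_{j\in I}E_j,
\end{equation}
where $I$ ranges over the nonempty sets of at most $2^w+1$ indices.

By Theorem~\ref{cl:komara} it is enough to check this in $H$. Substitute elements
of $H$ for the free variables of $E$. Each $E_j$ then has a solved form $\True$,
$\False$ or $(\exists\overline{u})\,z=s_j$ with $\nu(s_j)\le w$, over the language
with the new constants. If the $E_j$ have no common solution, then one of them is
$\False$ or the terms $s_j$ form an inconsistent family. By
Theorem~\ref{cl:helly}, some $2^w+1$ or fewer of the $E_j$ already have no common
solution. This proves one implication in (\ref{eq:helly}), and the other is
trivial.

Each conjunct in (\ref{eq:helly}) has at most $1+w(2^w+1)$ quantifiers. This is at
most $4^w$, since $w\le2^w-1$.
\end{pf}

\begin{proposition}\label{cl:tower}
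Let $E$ be a consistent \EE-formula of depth at most $q$. Its general solution
over a list of $k\ge1$ variables has at most $2^{k+w_q-1}$ variables.
\end{proposition}

\begin{pf}
By Lemma~\ref{cl:width} and (\ref{eq:dim}), the general solution is a meet of
tuples with at most $k+w_q$ variables each. Apply Corollary~\ref{cl:meet}(2).
\end{pf}

\begin{lemma}\label{cl:prune}
For all $k\ge1$ and $q\ge0$ there is a number $G(k,q)$ with the following
property. Every consistent \EE-formula of depth at most $q$ with at most $k$ free
variables can be turned into an equivalent one with at most $G(k,q)$ quantifiers by
replacing some subformulas by $\True$.
\end{lemma}

\begin{pf}
Put $G(k,0)=0$. A consistent \EE-formula of depth at most $q+1$ is a conjunction of
equations, copies of $\True$ and formulas $(\exists z)E'$. Here $E'$ is consistent,
has depth at most $q$ and has at most $k+1$ free variables. By
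Proposition~\ref{cl:tower} the general solution of each conjunct has at most
$d=2^{k+w_{q+1}-1}$ variables. By Corollary~\ref{cl:meet}(1) we need to keep at
most $2^d$ conjuncts. Apply the induction hypothesis inside these, and put
$G(k,q+1)=2^d(1+G(k+1,q))$.
\end{pf}

\subsection{Elimination of Negation}

The next proof is the familiar reduction of equational formulas to Boolean
combinations of \EE-formulas (see \cite{CL,Maher}). We give it in full because we
need that it preserves depth.

\begin{lemma}\label{cl:negation}
Let $E$ be a consistent \EE-formula and $F$ an equational formula of depth $q$,
both over $L$. If $E\approx_HF$, then $E$ is equivalent to an \EE-formula of depth
at most $q$ with no additional free variables.
\end{lemma}

\begin{pf}
After substituting $a$ for the other variables, we may assume that all free
variables of $F$ are free in $E$.

We first show by induction on $q$ that every equational formula of depth at most
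$q$ is equivalent in $H$ to a Boolean combination of \EE-formulas of depth at most
$q$, with no additional free variables. Writing $\forall$ as $\neg\exists\neg$ and
using disjunctive normal form, we only have to treat
\begin{equation}\label{eq:block}
 (\exists z)(D\wedge\neg D_1\wedge\ldots\wedge\neg D_l),
\end{equation}
where $D$ and the $D_i$ are \EE-formulas of depth less than $q$ in the variables
$\overline{x},z$. We may assume that $D$ and all $D\wedge D_i$ are consistent.

Let $(\overline{t},s)$ be the general solution of $D$ over $\overline{x},z$. Let
$\overline{u}$ list the variables of $\overline{t}$, and $\overline{v}$ the
remaining variables of $s$. The general solution of $D\wedge D_i$ has the form
$(\overline{t},s)\theta_i$. Let $R$ be the set of those $i$ for which $\theta_i$
sends $\overline{v}$ to distinct variables not occurring in
$\overline{u}\theta_i$. We claim that (\ref{eq:block}) is equivalent in $H$ to
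\begin{equation}\label{eq:block2}
 (\exists z)D\wedge\bigwedge_{i\in R}\neg(\exists z)(D\wedge D_i).
\end{equation}

Fix values of $\overline{x}$ satisfying $(\exists z)D$. They are
$\overline{t}\beta$ for a unique ground substitution $\beta$ over $\overline{u}$.
The values of $z$ satisfying $D$ are the terms $s\beta\gamma$, where $\gamma$ is a
ground substitution over $\overline{v}$. Such a value satisfies $D_i$ iff
\[
 (\overline{u}\beta,\overline{v}\gamma)\preceq
 (\overline{u}\theta_i,\overline{v}\theta_i).
\]
For $i\in R$ this condition does not depend on $\gamma$. For all $i\notin R$ it
fails when $\gamma$ sends $\overline{v}$ to distinct new constants not occurring in
$\overline{u}\beta$. So (\ref{eq:block}) and (\ref{eq:block2}) have the same truth
value, which completes the induction.

Thus $E$ is equivalent in $H$ to a Boolean combination of \EE-formulas
$E_1,\ldots,E_N$ of depth at most $q$. Let $E'$ be the conjunction of those $E_j$
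for which $E\preceq E_j$. Then $E\preceq E'$, and $E'\preceq E_j$ iff
$E\preceq E_j$. So generic solutions of $E$ and of $E'$ satisfy the same $E_j$.
Hence a generic solution of $E'$ satisfies $E$, and $E'\approx E$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{cl:depth}(1)]
Put $q=\delta(E)$. By Lemma~\ref{cl:negation}, Proposition~\ref{cl:tower} and
(\ref{eq:dim}) we have $b(E)\le2^{k+w_q-1}\le2^{k-1}\tow(q+2)$.
\end{pf}

Lemma~\ref{cl:negation} uses the new constants of $H$. We make no claim about
formulas with negation which agree with $E$ only on the Herbrand universe of a
finite language.

\subsection{The Two Extremes}

The first construction uses the classical device of coding many variables by one
with a pairing function (see \cite{TG}). Each additional level of nesting replaces
the number of quantifiers by a multiple of its logarithm.

\medskip

\begin{pf}[Proof of Theorem~\ref{cl:depth}(2)]
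We may assume that $r\ge2$ and that the formula is consistent. Call
\[
 E\equiv(\exists u_1)\ldots(\exists u_N)(A_1\wedge\ldots\wedge A_M)
\]
\emph{flat} if each $A_j$ is an equation with at most $r+1$ variables. The number
of free variables of $E$ is not restricted. Naming all nonvariable subterms by new
bound variables, we turn the given formula into a flat one with at most $\ell$
quantifiers. Let $\Delta(N)$ be the least $q$ such that every flat formula with at
most $N$ quantifiers is equivalent to an \EE-formula of depth at most $q$. Then
$\Delta$ is nondecreasing and $\Delta(N)\le N$. With $c=2(r+1)$ we claim that
\begin{equation}\label{eq:rec}
 \Delta(2^h)\le1+\Delta(ch)\qquad(h\ge1).
\end{equation}

Let $E$ be as above with $N\le2^h$. Choose distinct words
$p_1,\ldots,p_N\in\{1,2\}^h$ and a new variable $z$. Consider the statement that
$z$ has $f$ at all proper prefixes of $p_i$ and has the subterm $u_i$ at $p_i$. It
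is expressed by $h$ equations of the form $y=f(y',y'')$, using $2h-1$ auxiliary
variables. Conjoin to $A_j$ these equations for every $u_i$ occurring in $A_j$.
Then quantify existentially those $u_i$ and the auxiliary variables. The result
$E_j$ is flat and has at most $ch$ quantifiers.

We have $E\approx_H(\exists z)(E_1\wedge\ldots\wedge E_M)$. Indeed, witnesses for
the $u_i$ can be placed at the leaves $p_i$ of a complete binary tree $z$.
Conversely, given $z$, all $E_j$ which mention $u_i$ must use the same witness for
it, namely $z|_{p_i}$. By Theorem~\ref{cl:komara} the two formulas are equivalent,
and (\ref{eq:rec}) follows.

Put $g=\lceil\log_2 2c\rceil$. For $h\ge g$ we obtain
\[
 \Delta(2c\cdot2^h)\le\Delta(2^{h+g})\le1+\Delta(2ch).
\]
With $i_0=\log^*g$, induction gives $\Delta(2c\tow(i))\le i+2c\tow(i_0)$ for all
$i$. Take $i=\log^*\ell$.
\end{pf}

\begin{corollary}
There is a constant $c$ such that, if $L$ contains $f$ and $q\ge c$, the largest
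value of $b(E)$ over the \EE-formulas of depth at most $q$ with one free variable
lies between $\tow(q-c)$ and $\tow(q+2)$.
\end{corollary}

\begin{pf}
The upper bound is Theorem~\ref{cl:depth}(1). For the lower bound apply
Theorem~\ref{cl:depth}(2) to the solved form
$(\exists z_1)\ldots(\exists z_n)\,x=f(z_1,f(z_2,\ldots f(z_n,a)\ldots))$,
which has length $O(n)$.
\end{pf}

The second construction is a term with $n$ variables which cannot be assembled
from a bounded number of terms with fewer variables.

\medskip

\begin{pf}[Proof of Theorem~\ref{cl:depth}(3)]
With the second index taken modulo $n$, define
\[
 t_{0,i}\equiv z_i,\qquad t_{l+1,i}\equiv f(t_{l,i},t_{l,i+1})\qquad(0\le i<n).
\]
These terms are pairwise distinct, since $t_{l,i}$ has height $l$ and leftmost leaf
$z_i$. Let $G=G(1,n-1)$ and $h=(G+2)n$, and put
\[
 E\equiv(\exists z_0)\ldots(\exists z_{n-1})\,x=t_{h,0}.
\]
Every $z_i$ occurs in $t_{h,0}$. So $E$ is in solved form and $b(E)=n$.

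Suppose that $\delta(E)\le n-1$. By Lemmas~\ref{cl:negation} and \ref{cl:prune},
$E$ is equivalent to an \EE-formula in the free variable $x$ which has depth at
most $n-1$ and at most $G$ quantifiers. Each of its equations has at most $n$
variables. Rename the bound variables apart, drop the quantifiers, and replace each
equation separately by its solved form. We get a unifiable system $S$ in at most
$G+1$ variables. Its equations have the form $v=s$ with $v$ a variable and
$\nu(s)\le n-1$. Take $\mu$ as in Lemma~\ref{cl:mgu}. Then $x\mu$ is a variant of
$t_{h,0}$, and after renaming the $z_i$ we have $x\mu\equiv t_{h,0}$.

The heights $1,\ldots,h$ split into $G+2$ blocks of $n$ consecutive numbers, while
$\mu$ has at most $G+1$ values. So some block $l,\ldots,l+n-1$ contains the height
of no value. The term $u\equiv t_{l+n-1,0}$ is a nonvariable subterm of $x\mu$. By
Lemma~\ref{cl:mgu}(2), $u\equiv s\mu$ for a nonvariable term $s$ occurring in $S$.
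This term is part of a right hand side, so $\nu(s)\le n-1$.

For $0\le i<n$ follow the path from the root of $u$ which goes $i$ times to the
right and then always to the left. After $n-1$ steps it is at $t_{l,i}$, and it
continues through $t_{l-1,i},\ldots,t_{0,i}$. It ends in a variable, so it meets a
position where $s$ has a variable $v_i$. The value $v_i\mu$ is one of the terms on
the path. By the choice of the block it is $t_{l',i}$ for some $l'<l$. These terms
are distinct for distinct $i$. Hence $v_0,\ldots,v_{n-1}$ are distinct, contrary to
$\nu(s)\le n-1$.
\end{pf}

\end{document}
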